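# Convex-Rate Stability of Deep ReLU Networks in the Over-parameterized Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is stable if changing one training example barely changes its output. Gradient methods are known to be stable for smooth convex losses and for wide networks with smooth activations. However, these proofs rely on the Hessian, and the ReLU case has remained open even for one hidden layer. We prove that gradient descent and multi-epoch SGD on ReLU networks of any fixed depth attain the convex rate. With high probability over the initialization, changing $k$ of $n$ examples moves the weights by $O(\eta Tk/n)$ after $T$ steps of size $\eta$. The required width is polynomial in $\eta T$, polylogarithmic in $n$, and independent of the input dimension. The dataset is deterministic, and the only condition on its unit-norm inputs is that logarithmically small subsets are well conditioned. We further show that (1) without this condition the distance can be of order $m^{-1/4}$ at width $m$, and this exponent is sharp; (2) appending a small tag to each input restores the convex rate on every dataset.

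## 1 Introduction

Algorithmic stability (Bousquet and Elisseeff 2002) measures how much a trained model depends on any single example. For smooth convex losses, Hardt, Recht, and Singer (2016) proved that gradient methods have stability $O(\eta T/n)$, which also bounds their generalization gap. Richards and Kuzborskij (2021) obtained stability bounds for wide shallow networks with smooth activations. They left ReLU open, because their argument rests on a lower bound for the least eigenvalue of the Hessian.

The difficulty is that the gradient of a ReLU network jumps whenever a pre-activation changes sign. The neural tangent kernel (NTK) theory controls these jumps by comparing the network with its linearization, at the cost of an error of order $m^{-1/4}$. This error does not shrink when two runs are close, so it exceeds the effect of one example unless $m\gtrsim n^4$. At smaller widths one must show that few pre-activations are within about $1/n$ of zero *during training*. Randomness at initialization does not give this directly: pre-activations travel a distance of order $m^{-1/2}$, which can be much larger, and training may pull them toward zero.

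In this work, we prove stability and anti-concentration by a joint induction. Our contributions are as follows:

- We prove the convex stability rate for gradient descent and multi-epoch SGD on deep ReLU networks, at a width polylogarithmic in $n$. For Lipschitz losses the bound has no logarithmic factor, and it holds for all deletions at once.
- We determine what happens on arbitrary data. There the additive term $m^{-1/4}$ is sharp, so width $n^4$ is necessary for the convex rate.
- We derive a bound for the square loss, and a small change of the inputs that makes training uniformly stable on all datasets.

## 2 Related Works

### Stability of Gradient Methods

Smoothness matters even for convex problems: without it, two runs can separate by $\Omega(\eta\sqrt T)$ (Bassily et al. 2020). For smooth shallow networks with the square loss, Lei, Jin, and Ying (2022) reduced the width required by Richards and Kuzborskij (2021), using a bound $O((\eta T)^{3/2}/n)$ on the distance between runs. Taheri, Thrampoulidis, and Mazumdar (2024) treated deep smooth networks of polylogarithmic width.

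The results we know for ReLU are conditional or negative. El Harzli et al. (2026) assume a stable sub-network followed by a low-rank layer. Ma et al. (2026) assume an approximately smooth loss. Katende (2025) gives counterexamples to smoothness assumptions. To our knowledge, no earlier work proves the rate $1/n$ for deep ReLU networks at a width polylogarithmic in $n$.

### ReLU Networks in the NTK Regime

Wide networks stay close to a kernel method (Jacot, Gabriel, and Hongler 2018). We use the technique of counting the gates that can change during training from Du et al. (2019), and the representation of differences by fractional gates from Allen-Zhu, Li, and Song (2019). Generalization at polylogarithmic width is known through uniform convergence (Ji and Telgarsky 2020; Chen et al. 2021), which does not bound the effect of one example.

Zhang and Zhang (2022) approximate the leave-one-out effect in two-layer ReLU networks by that of kernel ridge regression, up to an additive error and at a width polynomial in $n$. They use the penalty on the distance to initialization of Hu, Li, and Yu (2020). Our Lemma 3 uses their observation that this penalty bounds the motion of the weights for all time, without a spectral gap.

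## 3 Preliminaries

### Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A collection of weight matrices is regarded as one vector. The restriction of a vector $\xi$ to a set $F$ of coordinates is $\xi_F$, and $[n]=\{1,\dots,n\}$. We set $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=0$.

### Network Models and Training Dynamics

Let $c_m=\sqrt{2/m}$. For a unit vector $x\in\mathbb R^d$, the network with $L$ hidden layers of width $m$ is

$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=c_m\sigma(z^l),\qquad f(x;\theta)=\langle a,h^L\rangle .$$

We train $\theta=(W^1,\dots,W^L)$ from independent $\mathcal N(0,1)$ entries. The output weights $a$ are independent uniform signs and stay fixed. Gradients are those computed by backpropagation.

The dataset is $S=\{(x_j,y_j)\}_{j=1}^n$. The loss $\ell(\cdot,y)$ is convex, and its derivative $\dot\ell$ is 1-Lipschitz with $|\dot\ell|\le G$, where $G\ge1$. The logistic and Huber losses are examples. For $\lambda\ge0$, training follows

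$$\theta_{t+1}=\theta_t-\eta\lambda(\theta_t-\theta_0)-\frac\eta b\sum_{j\in\mathcal B_t}\dot\ell\big(f(x_j;\theta_t),y_j\big)\nabla f(x_j;\theta_t).\tag{1}$$

The $T$ steps form a whole number of epochs. In each epoch, the batches $\mathcal B_t$ of size $b$ partition $[n]$ in any order chosen independently of the initialization. This covers gradient descent ($b=n$) and SGD with random reshuffling. The duration of an epoch and the effective training time are

$$\gamma=\eta n/b,\qquad \tau=\min\{\eta T,\ 3/\lambda\}.$$

### Neighboring Datasets

Fix a set $\mathcal X$ of at most $N$ unit vectors, with $N\ge n$, that contains the training inputs and any replacement or test inputs of interest. A *$k$-neighbor* $S'$ of $S$ is obtained by deleting or replacing at most $k$ examples. New inputs lie in $\mathcal X$, new labels are arbitrary, and deleted terms are dropped from (1). We write $\theta'_t$ for the run on $S'$ with the same initialization and batches.

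**Definition 1.** For $\kappa\in(0,1]$, the inputs are *$(q,\kappa)$-independent* if the Gram matrix of any $q$ or fewer of them has least eigenvalue at least $\kappa$.

For a failure probability $\delta\in(0,1)$, we set

$$q=\big\lceil10\log(LmNT/\delta)\big\rceil,\qquad \Lambda=\max\{q,\,G,\,\tau,\,1/\kappa\},\qquad B=6^{2L+1}.$$

By Gershgorin's theorem, Definition 1 holds with $\kappa=1/2$ if $|\langle x_i,x_j\rangle|\le1/(2q)$ for $i\ne j$. Uniformly random inputs satisfy this with high probability once $d\gtrsim q^2\log n$. Thus $n$ may be much larger than the number of parameters.

## 4 Stability of Deep ReLU Networks

In this section, we bound the distance between the runs on $S$ and on its neighbors.

**Theorem 1.** *There is a constant $C$, depending only on $L$, with the following property. Suppose the inputs of $S$ are $(q,\kappa)$-independent, $\eta(B^2+\lambda)\le1$, $\gamma\lambda\le1$ and $m\ge\Lambda^C$. Then with probability at least $1-\delta$ over the initialization, for all $k\ge1$, all $k$-neighbors of $S$, all $t\le T$ and all $x\in\mathcal X$,*

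$$\|\theta_t-\theta'_t\|\le\frac{3BG\tau k}{n},\qquad |f(x;\theta_t)-f(x;\theta_t')|\le\frac{3B^2G\tau k}{n}.$$

The proof has two halves. First, suppose few pre-activations have been close to zero before time $t$. Then the gradient jumps between two runs contribute only a relative error of about $m^{-1/7}$, and the runs separate as they would for a convex model.

Second, we apply the same estimate to two *initializations*. It shows that a small change in a few initial pre-activations is still present, almost unaltered, at time $t$. Hence the initial values that bring these pre-activations close to zero form a set of small diameter, and so of small Gaussian measure. This extends the anti-concentration to time $t$ and closes the induction. The full proof is in Appendix A.

**Remark.** No condition is placed on $S'$. If $\lambda>0$, the bound does not grow with $T$ beyond $\tau=3/\lambda$, and the assumptions then involve $T$ only through $\log T$. We have not optimized $B$ or $C$.

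The square loss is not Lipschitz, but its residuals remain bounded during training.

**Corollary 1.** *Theorem 1 holds for $\ell(f,y)=\frac12(f-y)^2$ and labels in $[-1,1]$, with $G=5B\sqrt q\,(1+\sqrt\tau)$.*

For $\tau\ge1$ this gives $O(\sqrt q\,\tau^{3/2}/n)$. Up to the factor $\sqrt q$, it matches the bound of Lei, Jin, and Ying (2022) for smooth shallow networks.

## 5 Stability on Arbitrary Datasets

### The Effects of Degenerate Inputs

We next ask whether Definition 1 can be dropped. It cannot, and the following theorem identifies the cost.

**Theorem 2.** *(a) Let $S$ be arbitrary and keep the other assumptions of Theorem 1, with $\kappa=1$ in $\Lambda$. With probability at least $1-\delta$, every $k$-neighbor satisfies*

$$\max_{t\le T}\|\theta_t-\theta_t'\|\le 2BG\tau k/n+\Lambda^Cm^{-1/4}.$$

*(b) There are absolute constants $c_0,C_0>0$ with the following property. Take $L=1$, $d=2$, the logistic loss, $b=n$, $\lambda=0$ and $\eta=1/T$. For every even $n\ge4$, $m\ge C_0$ and $T\ge C_0n$, there are a dataset and a 1-neighbor such that $\|\theta_T-\theta'_T\|\ge c_0m^{-1/4}$ with probability at least $1/2$.*

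In the example for (b), about $\sqrt m$ neurons collect in a thin region where no input activates them, and one new example releases them all. Both parts are proved in Appendix B.

### The Effects of Tagging the Inputs

The learner can enforce Definition 1. Choose unit vectors $u_0,\dots,u_n$ whose pairwise inner products are at most $1/(2q)$ in absolute value. Normalized random sign vectors give such a family in dimension $O(q^2\log n)$. Replace the $j$-th training input by $(\sqrt{1-\kappa}\,x_j,\sqrt\kappa\,u_j)$, and predict at $x$ by evaluating the network at $(\sqrt{1-\kappa}\,x,\sqrt\kappa\,u_0)$. These tags resemble the auxiliary variables of Hu, Li, and Yu (2020), but enter through the input.

**Corollary 2.** *Keep the step size and width assumptions of Theorem 1, with $N=n+2$ and a larger $C$. Let $\varphi(f,y)\in[0,1]$ be 1-Lipschitz in $f$. For all datasets $S,S'$ differing in one example and all $(x,y)$, the tagged predictors satisfy*

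$$\mathbb E\,\big|\varphi(f_S(x),y)-\varphi(f_{S'}(x),y)\big|\le 3B^2G\tau/n+\delta .$$

*The same quantity bounds the expected generalization gap in $\varphi$ under every data distribution.*

One may take $\delta=1/n$ and $\kappa=1/\mathrm{polylog}(n)$ while keeping the width polylogarithmic in $n$.

## 6 Conclusion

We proved that wide ReLU networks of any fixed depth have the stability of smooth convex models, and that some condition on the inputs is needed for this. The results concern the NTK regime with a fixed output layer. Three questions remain: (1) find the best exponent in the width requirement; (2) treat sampling with replacement; (3) determine when ReLU networks that learn features are stable.

## Appendix A: Proofs for Section 4

We write $X\prec Y$ if $X\le\Lambda^cY$ for an exponent $c$ depending only on $L$. The symbol $O_\prec(Y)$ denotes a quantity whose norm is $\prec Y$. The exponent $C$ in the width is chosen last. Thus, for any fixed $c'>0$, a term $O_\prec(m^{-c'})X$ is at most $X/2$, and we may *absorb* it into the left side of a bound on $X$. Note that $\gamma\le\tau\le\Lambda$.

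### Perturbation Identities

Let $\mathcal V$ be the set of $Lm$ hidden neurons and let $o$ be the output node, with $z_o=f$. Let $w_v$ be the incoming weights of $v$, with $w_o=a$. For a fixed input, stack all pre-activations into $z\in\mathbb R^{\mathcal V\cup\{o\}}$ and define:

- the diagonal matrix $D$ of gates $\mathbb I\{z_v>0\}$, with $D_{oo}=0$;
- the block subdiagonal matrix $M$ with blocks $c_mW^2,\dots,c_mW^L,c_ma^\top$;
- the map $H\Delta=(\Delta^1h^0,\dots,\Delta^Lh^{L-1},0)$.

Put $Q=(I-MD)^{-1}$, $P=QM$ and $J=QH$. Then

$$J=H+MDJ,\qquad P=M+MDP,\qquad Q=I+PD .$$

Row $v$ of $J$ is $\nabla z_v$, and $P_{vu}=0$ unless $v$ lies in a higher layer than $u$. A subscript $0$ denotes evaluation at $\theta_0$, and $g_v(x)=\nabla z_v(x;\theta_0)$.

Suppose $\|W_0^l\|\le3\sqrt m$ for $l\ge2$ and $\|h_0^1\|\le2$. On the ball $\|\theta-\theta_0\|\le\sqrt m$ we then have $\|M\|\le6$ and $\|H\|\le6^L$. By nilpotence, $\|(I-M\bar D)^{-1}\|\le6^{L+1}$ for every diagonal $\bar D$ with entries in $[0,1]$. Hence $\|J\|,\|P\|\le B$.

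Take $\theta$ and $\theta'=\theta+\Delta$ in this ball, and use primes for evaluation at $\theta'$. We have

$$z'-z=H'\Delta+M\bar D(z'-z),\tag{2}$$

where $\bar D$ is diagonal with entries in $[0,1]$ and equals $D$ wherever $D$ and $D'$ agree. Therefore $\|z'-z\|\le B\|\Delta\|$, and $\|H'-H\|,\|M'-M\|\prec\|\Delta\|/\sqrt m$. Subtracting the equations for $J$ and $P$ gives

$$J'=J+P(D'-D)J'+E_1,\qquad P'=P+P(D'-D)P'+E_2,\tag{3}$$

where $E_1=Q[H'-H+(M'-M)D'J']$ and $E_2=Q(M'-M)(I+D'P')$. Both are $O_\prec(\|\Delta\|/\sqrt m)$.

If $\theta$ and $\theta'$ are within distance $O_\prec(1)$ of $\theta_0$, we may replace $H'$ and $M$ in (2) by $H_0$ and $M_0$. This yields

$$z'-z=J_0\Delta+P_0(\bar D-D_0)(z'-z)+O_\prec(\|\Delta\|/\sqrt m).\tag{4}$$

### The Initialization

Let $F(x,s)=\{v\in\mathcal V:|z_v(x;\theta_0)|\le s\}$ and $\kappa_L=4^{-L}\kappa$.

**Lemma 1.** *With probability at least $1-\delta/2$, the following hold for all $x,x'\in\mathcal X$ and $s>0$.*

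- **(E1)** *$\|W_0^l\|\le3\sqrt m$ for $l\ge2$, $\frac12\le\|h_0^l(x)\|\le2$ for all $l$, and $|f(x;\theta_0)|\le3\sqrt q$.*
- **(E2)** *The entries of $P_0(x)$ are $O_\prec(m^{-1/2})$, and so is $\langle g_v(x),g_u(x')\rangle$ for distinct $u,v\in\mathcal V\cup\{o\}$.*
- **(E3)** *$\sum_{v\in\mathcal V}\max_{x\in\mathcal X}\langle g_v(x),\Delta\rangle^2\prec\|\Delta\|^2$ for every $\Delta$.*
- **(E4)** *$|F(x,s)|\prec ms+1$.*
- **(E5)** *In each layer, the vectors $h_0^l(x_j)$, $j\in[n]$, are $(q,\kappa_L)$-independent.*
- **(E6)** *$|F(x_i,s)\cap F(x_j,s)|\prec ms^2+1$ for distinct $i,j\in[n]$.*

*Only (E5) and (E6) require Definition 1.*

**Proof.** Expose the layers in order. The spectral bound in a layer fails with probability at most $e^{-m/2}$.

Given the lower layers, $\langle h^l(x),h^l(x')\rangle$ is an average of $m$ independent subexponential variables. By Bernstein's inequality it is within $O(\sqrt{q/m})$ of its mean, except with probability $2e^{-q}$. For $x=x'$ the mean is $\|h^{l-1}(x)\|^2$, which gives the bounds on $\|h^l\|$. For a centered Gaussian vector $\xi$, symmetry gives

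$$\mathbb E\,[2\sigma(\xi)\sigma(\xi)^\top]=\tfrac12\mathbb E[\xi\xi^\top]+\tfrac12\mathbb E[|\xi||\xi|^\top]\succeq\tfrac12\mathbb E[\xi\xi^\top].$$

So the least eigenvalue of a Gram matrix of order at most $q$ is at least half its value in the previous layer, minus $O(q\sqrt{q/m})$. This proves (E5).

Within a layer, the counts in (E4) and (E6) are binomial, with success probabilities at most $2s$ and $s^2/\kappa_L$. A binomial variable exceeds twice its mean plus $2q$ with probability at most $e^{-q}$. Apply this at the dyadic $s\in[1/(2m),1]$. Smaller and intermediate $s$ follow by monotonicity, and $s\ge1$ is trivial.

For $v$ in layer $l$, we have

$$g_v(x)=\iota_v(h^{l-1}(x))+R(x)^\top w_v .$$

Here $\iota_v(h)$ places $h$ in row $v$ and is zero elsewhere, with $\iota_o=0$. The matrix $R(x)$ is the Jacobian of $h^{l-1}(x)$. It depends only on lower layers, has rank at most $m$, and satisfies $\|R(x)\|\le c_mB$.

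If $\xi$ is independent of $w_v$, then $|\langle w_v,\xi\rangle|\le\sqrt{2q}\|\xi\|$ except with probability $2e^{-q}$. This bounds $f=\langle a,h^L\rangle$ and the entries of $P=M(I+DP)$. If $u\neq v$ lies in a layer no higher than that of $v$, then $\langle g_v(x),g_u(x')\rangle=\langle w_v,R(x)g_u(x')\rangle$ has the same form. This proves (E2).

In (E3), the terms $\iota_v$ contribute $O(\|\Delta\|^2)$. For the other terms, fix a layer, an assignment $v\mapsto x_v\in\mathcal X$ and a unit vector $\xi\in\mathbb R^m$. The vector $\sum_v\xi_vR(x_v)^\top w_v$ is centered Gaussian. Its covariance has norm at most $2B^2/m$ and trace at most $2B^2$. By Gaussian concentration its norm is $O(B\sqrt q)$, except with probability $e^{-2mq}$. Take a union bound over the $N^m$ assignments and a $\frac12$-net of size $5^m$. Every matrix with rows $R(x_v)^\top w_v$ then has norm $O(B\sqrt q)$, which gives (E3).

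In total we excluded fewer than $(LmN)^4$ events, each of probability at most $2e^{-q}$. ∎

We fix the exponents in Lemma 1 and write $\mathcal E$ for the resulting set of initializations. Lemmas 2–4 are deterministic statements on $\mathcal E$.

### Coarse Control of a Run

**Lemma 2.** *Suppose $\xi=\zeta+P_0\Gamma\xi+\mathbf e$, where $\Gamma$ is diagonal, has entries in $[-1,1]$ and is supported on $F\subset\mathcal V$. Then $\|\xi_F\|\prec\|\zeta_F\|+\|\mathbf e\|$. If $|F|\prec\sqrt m$, then also*

$$\|\xi-\zeta\|_\infty\prec m^{-1/2}\|\zeta_F\|_1+\|\mathbf e\|.$$

**Proof.** By nilpotence, $\xi_F=\sum_{i=0}^L((P_0\Gamma)_{FF})^i(\zeta+\mathbf e)_F$. The matrix $(P_0\Gamma)_{FF}$ has spectral norm at most $B$, which gives the first claim. By (E2), its $\ell_1$ operator norm is $\prec|F|/\sqrt m$. So if $|F|\prec\sqrt m$, then $\|\xi_F\|_1\prec\|\zeta_F\|_1+\sqrt{|F|}\,\|\mathbf e\|$. Insert this in the equation and use (E2) again. ∎

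Define the tube

$$\mathcal T(\rho)=\big\{\theta:\ \|\theta-\theta_0\|\le\rho\sqrt m,\ \ |z_v(x;\theta)-z_v(x;\theta_0)|\le\rho\ \text{ for all }v\in\mathcal V,\ x\in\mathcal X\big\}.$$

**Lemma 3.** *(i) Suppose $\|\theta-\theta_0\|\prec1$ and at most $K$ gates differ from their initial values at each $x\in\mathcal X$. Then $\|\nabla f(x;\theta)-g_o(x)\|\prec\sqrt{(K+1)/m}$. If $K\prec\sqrt m$, then for all $u,v$ and $x,x'\in\mathcal X$,*

$$|P_{vu}(x;\theta)|\prec m^{-1/2},\qquad|\langle g_v(x'),\nabla z_u(x;\theta)\rangle|\prec m^{-1/2}+\mathbb I\{u=v\}.\tag{5}$$

*(ii) Suppose $\|\Delta\|\prec1$ and $|\langle g_v(x),\Delta\rangle|\prec m^{-1/2}$ for all $v\in\mathcal V$, $x\in\mathcal X$. Then $\theta_0+\Delta\in\mathcal T(\rho)$ for some $\rho\prec m^{-1/2}$.*

*(iii) There is a deterministic $\rho_0\prec m^{-1/2}$ such that the runs on $S$ and on all its neighbors stay in $\mathcal T(\rho_0)$.*

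**Proof.** (i) Apply (3) to the pair $(\theta_0,\theta)$. Row $o$ and (E2) give the first claim. For (5), apply Lemma 2 to a column of $P(x;\theta)$, and then to $J(x;\theta)g_v(x')$. In both cases (E2) gives $\|\zeta_F\|_1\prec1$.

(ii) Apply (4) to the pair $(\theta_0,\theta_0+\Delta)$ and induct on the layer $l$. The equations up to layer $l$ involve only gates below layer $l$. By the induction hypothesis and (E4), $O_\prec(\sqrt m)$ of these have changed. Lemma 2, applied to these equations, bounds the change in layer $l$ by $O_\prec(m^{-1/2})$.

(iii) By (1), $\theta_t-\theta_0$ is a combination of earlier output gradients. The absolute values of its coefficients sum to at most $G\eta\sum_{i<t}(1-\eta\lambda)^i\le G\tau$. Induction gives $\|\theta_t-\theta_0\|\le BG\tau\le\sqrt m$.

Let $K$ be the largest number of changed gates over all $t\le T$ and $x\in\mathcal X$. If $K\ge1$, choose $(t,x)$ attaining it, and let $F$ be the set of changed gates. By (i), $\theta_t-\theta_0$ is the same combination of the vectors $g_o$, up to an error $O_\prec(\sqrt{K/m})$. Thus (E2) gives $\|(J_0(\theta_t-\theta_0))_F\|\prec\sqrt{K/m}$. A pre-activation that changes sign moves by at least its initial size, so (4) and Lemma 2 give

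$$\|(z_0)_F\|\le\|(z-z_0)_F\|\prec\sqrt{K/m}.$$

At least $K/2$ neurons therefore have $|z_v(x;\theta_0)|\prec m^{-1/2}$, and (E4) gives $K\prec\sqrt m$. Now (5) with $u=o$ shows that every $\theta_t-\theta_0$ satisfies the hypothesis of (ii). ∎

In a tube with $\rho\prec m^{-1/2}$, all changed gates lie in $F(x,\rho)$, which has size $O_\prec(\sqrt m)$. So (5) holds there, and $\|\nabla f-g_o\|\prec m^{-1/4}$.

Let $\theta,\theta'$ lie in this tube. Let $\xi$ be either $z'-z$ with $\Delta=\theta'-\theta$, or $J'\Delta$ with $\Delta$ arbitrary. By (3), (4) and Lemma 2,

$$\|\xi-J_0\Delta\|_\infty\prec m^{-1/2}\Big(\|\Delta\|+\sum_{u\in F(x,\rho)}|\langle g_u(x),\Delta\rangle|\Big)\prec m^{-1/4}\|\Delta\|.\tag{6}$$

The last step uses Cauchy–Schwarz and $\|J_0\|\le B$.

### Anti-concentration Implies Stability

Within a given epoch, let $t(j)$ be the step that uses example $j$. For a time $t_*$, define

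$$n_v(s)=\#\{j:\ t(j)<t_*,\ |z_v(x_j;\theta_{t(j)})|\le s\}.$$

Set $A=100Lq/\sqrt{\kappa_L}$, $s_0=m^{-1/3}/n$ and $p_*=\lceil m^{10/21}\rceil$. We say the run on $S$ is *spread before $t_*$* if in every epoch:

- **(S1)** $n_v(s)\le A(ns+1)$ for all $v\in\mathcal V$ and $s>0$;
- **(S2)** $\#\{v\in\mathcal V:n_v(s)\ge1\}\le Amns$ for all $s\ge s_0$.

Using (S1) for $s\ge1/n$ and both conditions otherwise, we obtain

$$\sum_vn_v(s)\prec mns\qquad(s\ge s_0).\tag{7}$$

The next lemma allows a change of both the data and the initialization.

**Lemma 4.** *Let the run $\theta_t$ on $S$ be spread before $t_*$. Let $\theta'_t$ be the run on a $k$-neighbor, $k\ge0$, with $\theta_0$ replaced by $\theta_0+U$ throughout (1). Suppose both runs stay in $\mathcal T(\rho)$ with $\rho\prec m^{-1/2}$. Put $Y_t=\theta'_t-\theta_t-U$ and $\varepsilon_0=\|U\|+(k+1)/n$. Then for $t\le t_*$,*

$$\|Y_t\|\le\tau\Big(\frac{2BGk}n+B\max_j|\langle g_o(x_j),U\rangle|+O_\prec(m^{-1/7}\varepsilon_0)\Big).\tag{8}$$

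*Moreover, for every epoch and every $V\subset\mathcal V$ with $|V|\le p_*$,*

$$\Big(\sum_{v\in V}\max_{x,t}\langle g_v(x),Y_t\rangle^2\Big)^{1/2}\prec m^{1/42}\max_{t\le t_*}\|Y_t\|+m^{-5/42}\varepsilon_0,\tag{9}$$

*where the inner maximum is over $x\in\mathcal X$ and the steps $t\le t_*$ of that epoch.*

**Proof.** Let $\Delta_t=\theta_t'-\theta_t$ and $\varepsilon=\max_{t\le t_*}\|\Delta_t\|+(k+1)/n$. Then $n\varepsilon\ge1$, $\|U\|\le\varepsilon$ and $\|Y_t\|\le2\varepsilon$. Fix an epoch and consider only the indices with $t(j)<t_*$. Let $d_j$ be the difference between the two loss gradients of example $j$ at step $t(j)$. Then

$$Y_{t+1}=(1-\eta\lambda)Y_t-\frac\gamma n\sum_{j\in\mathcal B_t}d_j.\tag{10}$$

For an unchanged example, let $\Phi_j$ be the set of gates that differ between the runs at that step. We call its elements *flips*. It is contained in $F_j=F(x_j,\rho)$. Since $\dot\ell$ is nondecreasing and 1-Lipschitz, (3) and (5) give

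$$d_j=\mu_j(f'-f)\nabla f+\psi_j+O_\prec(m^{-1/2}\varepsilon),\qquad\psi_j=\sum_{v\in\Phi_j}c_{vj}\nabla z_v(x_j;\theta'_{t(j)}),\tag{11}$$

with $\mu_j\in[0,1]$ and $|c_{vj}|\prec m^{-1/2}$.

For a changed example, set $\Phi_j=\emptyset$, $\psi_j=0$ and $\mu_j=0$. In that case $\|d_j\|\le2BG$, and $|\langle g_v(x),d_j\rangle|\prec m^{-1/2}$ for $v\in\mathcal V$. Let $K=\sum_j|\Phi_j|$.

*Step 1: variation within the epoch.* Given an integer $r\ge1$, cut the epoch into intervals, starting a new one as soon as the current one contains more than $K/r$ flips. The set $\mathcal S_r$ of starting times has at most $r$ elements. If $t$ lies in the interval starting at $t_0$, then steps $t_0,\dots,t-1$ contain at most $K/r$ flips.

A given neuron lies in $\Phi_j$ for at most $n_v(B\varepsilon)\prec n\varepsilon$ indices $j$. Also, by (5),

$$|\langle g_v(x),\psi_j\rangle|\prec m^{-1/2}\,\mathbb I\{v\in\Phi_j\}+|\Phi_j|/m .$$

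The other terms of (11) have inner product $O_\prec(m^{-1/2}\varepsilon)$ with $g_v(x)$. Summing (10) therefore gives, for $v\in\mathcal V$ and all steps $t\le t_*$ of the epoch,

$$|\langle g_v(x),Y_t\rangle|\le\max_{t_0\in\mathcal S_r}|\langle g_v(x),Y_{t_0}\rangle|+O_\prec\Big(\frac{\varepsilon}{\sqrt m}+\frac K{rmn}\Big).\tag{12}$$

*Step 2: the total effect of the flips.* Take $r=\lceil m^{1/42}\rceil$ and fix a unit vector $\omega$. Let $\alpha_v$ be the maximum of $|\langle g_v(x),\xi\rangle|$ over $x\in\mathcal X$ and over

$$\xi\in\{\omega,\ U/\varepsilon\}\cup\{Y_{t_0}/\varepsilon:t_0\in\mathcal S_r\}.$$

By (E3), $\|\alpha\|^2\prec r$. Put

$$\bar\alpha_v=\max\{\alpha_v,m^{-1/3}\},\qquad\beta_j=m^{-1/2}\Big(1+\sum_{u\in F_j}\alpha_u\Big),\qquad\nu=\frac K{rmn\varepsilon}.$$

By (6) and (12), at input $x_j$ and step $t(j)$,

$$|z'_v-z_v|\prec\varepsilon(\alpha_v+\beta_j+\nu),\qquad|\langle\nabla z'_v,\omega\rangle|\prec\alpha_v+\beta_j.\tag{13}$$

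Let $Z=\sum_j\sum_{v\in\Phi_j}(\bar\alpha_v+\beta_j)$. Then

$$K\le m^{1/3}Z,\qquad\sum_j|\langle\psi_j,\omega\rangle|\prec m^{-1/2}Z.$$

To bound $Z$, first consider the exceptional set $X=\{j:\sum_{u\in F_j}\alpha_u>m^{1/6}\}$. Put $Z_0=\sum_{j\in X}\sum_{u\in F_j}\alpha_u$, so that $|X|\le m^{-1/6}Z_0$. By Cauchy–Schwarz, (E4) and (E6),

$$Z_0^2\le\|\alpha\|^2\sum_{i,j\in X}|F_i\cap F_j|\prec r\big(|X|\sqrt m+|X|^2\big)\le rm^{1/3}Z_0+rm^{-1/3}Z_0^2 .$$

Absorbing the last term gives $Z_0\prec rm^{1/3}$. Since $\Phi_j\subset F_j$ and $|F_j|\prec\sqrt m$, the indices in $X$ contribute $O_\prec(Z_0)$ to $Z$.

For $j\notin X$ we have $\beta_j\le2m^{-1/3}\le2\bar\alpha_v$. A flip requires $|z_v|\le|z_v'-z_v|$. By (13), these indices contribute

$$O_\prec\Big(\sum_v\bar\alpha_v\,n_v\big(\Lambda^c\varepsilon(\bar\alpha_v+\nu)\big)\Big)$$

for some $c\ge0$ depending only on $L$. We split this sum in two.

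- The neurons with $\alpha_v\le m^{-1/3}$ share one threshold, which is at least $s_0$. By (7), they contribute $O_\prec\big(n\varepsilon(m^{1/3}+m^{2/3}\nu)\big)$.
- The remaining neurons satisfy $\sum\alpha_v\le m^{1/3}\|\alpha\|^2\prec rm^{1/3}$. By (S1), they contribute $O_\prec\big(rn\varepsilon+rm^{1/3}(n\varepsilon\nu+1)\big)$.

Since $n\varepsilon\ge1$ and $r\le m^{1/3}$, we obtain

$$Z\prec rm^{1/3}n\varepsilon+m^{2/3}n\varepsilon\nu\le rm^{1/3}n\varepsilon+Z/r .$$

We absorb $Z/r$. As $\omega$ was arbitrary, every set $\mathcal J$ of indices satisfies

$$\Big\|\sum_{j\in\mathcal J}\psi_j\Big\|\prec m^{-1/7}n\varepsilon,\qquad\text{and}\qquad K\prec m^{2/3+1/42}n\varepsilon.\tag{14}$$

*Step 3: the convex recursion.* By (6), the first term of (11) equals $\mu_jg_o(x_j)g_o(x_j)^\top\Delta_t+O_\prec(m^{-1/4}\varepsilon)$. Define

$$C_t=(1-\eta\lambda)I-\frac\eta b\sum_{j\in\mathcal B_t}\mu_jg_o(x_j)g_o(x_j)^\top,\qquad\Psi_t=\frac\gamma n\sum_{t(j)<t}\psi_j .$$

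The step size condition gives $0\preceq C_t\preceq(1-\eta\lambda)I$. Equation (10) becomes

$$Y_{t+1}+\Psi_{t+1}=C_t(Y_t+\Psi_t)+(I-C_t)\Psi_t+\mathbf e_t,$$

where, summing over the epoch,

$$\sum_t\|\mathbf e_t\|\le\gamma\Big(\frac{2BGk}n+B\max_j|\langle g_o(x_j),U\rangle|+O_\prec(m^{-1/4}\varepsilon)\Big).$$

Also $\sum_t\|I-C_t\|\le\gamma(\lambda+B^2)\prec1$, and $\|\Psi_t\|\prec\gamma m^{-1/7}\varepsilon$ by (14). If the epoch starts at $t_1$, then for all $t_1\le t\le\min\{t_1+n/b,t_*\}$,

$$\|Y_t\|\le(1-\eta\lambda)^{t-t_1}\|Y_{t_1}\|+\gamma\chi,\qquad\chi=\frac{2BGk}n+B\max_j|\langle g_o(x_j),U\rangle|+O_\prec(m^{-1/7}\varepsilon).$$

Over a whole epoch, the contraction factor is at most $e^{-\gamma\lambda}\le1-\gamma\lambda/2$. Since $Y_0=0$, summing over epochs gives

$$\|Y_t\|\le\min\{\eta T,\ 2/\lambda+\gamma\}\,\chi\le\tau\chi .$$

Hence $\varepsilon\le\varepsilon_0+\tau\chi$, and absorption gives $\varepsilon\prec\varepsilon_0$. This proves (8).

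For (9), use (12) again with $r=\lceil m^{1/21}\rceil$. By (14), its error term is $O_\prec(m^{-15/42}\varepsilon_0)$. Take the Euclidean norm over $V$, and use (E3) and $\sqrt{p_*}\prec m^{10/42}$. ∎

### Stability Implies Anti-concentration

Let $\mathcal A_t$ be the event that $\mathcal E$ holds and the run on $S$ is spread before $t$. Put $A_0=9/\sqrt{\kappa_L}$. The next bound involves $A_0$ rather than $A$, so the constants do not deteriorate along the induction.

**Lemma 5.** *Fix an epoch and a set $\mathcal I$ of $p\le p_*$ pairs $(v,j)$ with $t(j)\le t$. Suppose all its neurons lie in one layer and each occurs at most $q$ times. If $s\sqrt p\ge m^{-2/21}/n$, then*

$$\mathbb P\Big(\mathcal A_t\ \text{ and }\ |z_v(x_j;\theta_{t(j)})|\le s\ \text{ for all }(v,j)\in\mathcal I\Big)\le(A_0s)^p .$$

**Proof.** Let $l$ be the layer and $h_j=h_0^{l-1}(x_j)$. Let $\mathcal U$ be the span of the vectors $\iota_v(h_j)$, $(v,j)\in\mathcal I$. It depends only on the layers below $l$. Condition on $a$, on all layers other than $l$, and on the component of $W_0^l$ orthogonal to $\mathcal U$. The remaining component is a standard Gaussian vector in $\mathcal U$.

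Let $\Omega\subset\mathcal U$ be the set of its values for which the event holds. We may assume $\Omega\neq\emptyset$. Then (E5) shows that $\dim\mathcal U=p$ and that

$$\kappa_L\|U_v\|^2\le\sum_{j:(v,j)\in\mathcal I}\langle U_v,h_j\rangle^2\tag{15}$$

for every row $U_v$ of every $U\in\mathcal U$.

We claim that $\Omega$ has diameter at most $5s\sqrt{p/\kappa_L}$. Take two initializations $\theta_0$ and $\theta_0+U$ corresponding to points of $\Omega$. Both lie in $\mathcal E$, so Lemma 3(iii) applies to each. Their selected pre-activations are thus initially at most $s+\rho_0$ in absolute value. It follows that

$$|\langle U_v,h_j\rangle|\le2(s+\rho_0)\qquad\text{for }(v,j)\in\mathcal I .$$

If $s\ge\rho_0$, the claim follows from (15).

Suppose $s<\rho_0$. By (15), $U$ has at most $p$ nonzero rows, each of norm $O_\prec(m^{-1/2})$. Since $J_0U=(I+P_0D_0)H_0U$ and $p\le\sqrt m$, (E2) gives

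$$|\langle g_v(x),U\rangle|\prec m^{-1/2}\quad(v\in\mathcal V),\qquad|\langle g_o(x),U\rangle|\prec\sqrt{p/m}\,\|U\|.$$

By Lemma 3(ii), $\theta_0+U\in\mathcal T(\rho_1)$ for some $\rho_1\prec m^{-1/2}$. Its run stays in its own tube of radius $\rho_0$, and hence in $\mathcal T(\rho_0+\rho_1)$. Lemma 4 therefore applies with $k=0$ and $t_*=t$, and gives

$$\max_{t'\le t}\|Y_{t'}\|\prec m^{-1/7}(\|U\|+1/n).$$

Because $U$ is supported in layer $l$, we have $\langle g_v(x_j),U\rangle=\langle U_v,h_j\rangle$ for $(v,j)\in\mathcal I$. The two pre-activations of such a pair differ by at most $2s$ at step $t(j)$. By (6),

$$|\langle U_v,h_j\rangle|\le2s+|\langle g_v(x_j),Y_{t(j)}\rangle|+O_\prec\big(m^{-1/4}(\|U\|+\|Y_{t(j)}\|)\big).$$

Take the Euclidean norm over $\mathcal I$. Using (15), (9) and $\sqrt p\,m^{-1/4}\prec m^{-1/84}$, we get

$$\sqrt{\kappa_L}\,\|U\|\le2s\sqrt p+O_\prec\big(m^{-1/84}\|U\|+m^{-5/42}/n\big).$$

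After absorption, $\|U\|\le4s\sqrt{p/\kappa_L}+m^{-2/21}/n$. This proves the claim.

A ball of radius $R$ in $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}R^p$, and hence standard Gaussian measure at most $(R\sqrt{e/p})^p$. Since $5\sqrt e<9$, the lemma follows. ∎

**Proof of Theorem 1.** We have $\mathcal A_0=\mathcal E$. We bound $\mathbb P(\mathcal A_t\setminus\mathcal A_{t+1})$. Only the counts of the epoch containing step $t$ change, and we take these counts before time $t+1$.

We use the following fact. If a nonnegative integer variable $X$ satisfies $\mathbb E[\mathbb I_{\mathcal A_t}\binom Xp]\le\mu^p/p!$, then

$$\mathbb P(\mathcal A_t,\ X\ge p+e\mu)\le e^{-p}.$$

This is Markov's inequality, since $\binom Xp\ge(e\mu)^p/p!$ on that event. By Lemma 5, the fact applies in two cases:

- $X=n_v(s)$ with $s\ge1/n$, $p=q$ and $\mu=A_0ns$. We sum over at most $\binom nq$ sets of pairs.
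- $X$ is the number of neurons in one layer with $n_v(s)\ge1$, with $s\ge s_0$, $p=p_*$ and $\mu=A_0mns$. We sum over at most $\binom m{p_*}n^{p_*}$ sets of pairs with distinct neurons. Here $s\sqrt{p_*}\ge m^{-2/21}/n$ and $q\le p_*\le mns$.

Apply the first case at the scales $s=2^i/n\le2$ and the second at $s=2^is_0\le2/n$, for integers $i\ge0$. By monotonicity and the choice of $A$, the resulting bounds imply (S1) for $s\le1$ and (S2) for $s\le1/n$. Larger scales are trivial. Hence

$$\mathbb P(\mathcal E\setminus\mathcal A_T)\le2TLm\big(\log_2(mn)+3\big)e^{-q}\le\delta/2 .$$

So $\mathcal A_T$ has probability at least $1-\delta$. On this event, Lemma 3(iii) and Lemma 4 with $U=0$ apply to every neighbor. For $k\ge1$ they give

$$\|\theta_t-\theta'_t\|\le\frac{\tau k}n\big(2BG+O_\prec(m^{-1/7})\big)\le\frac{3BG\tau k}n .$$

The bound on predictions follows from $\|z'-z\|\le B\|\Delta\|$. ∎

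**Proof of Corollary 1.** Apply Theorem 1 to the Huber loss with threshold $G$. It suffices to show that, on $\mathcal E$, no residual in any of these runs exceeds $G$. The runs then coincide with those for the square loss.

Let $V_t=\theta_t-\theta_0$, and let $\mathcal L_t$ and $\mathbf g_t$ be the batch loss and its gradient at step $t$. Since $\dot\ell^2\le2\ell$, we have $\|\mathbf g_t\|^2\le2B^2\mathcal L_t$. By (6),

$$\langle\nabla f(x;\theta_t),V_t\rangle=f(x;\theta_t)-f(x;\theta_0)+O_\prec(m^{-1/4}).$$

Each initial loss is at most $8q$ by (E1), so convexity gives $\langle\mathbf g_t,V_t\rangle\ge\mathcal L_t-9q$. Expanding (1) and using $\eta B^2\le1-\eta\lambda$ yields

$$\|V_{t+1}\|^2\le(1-\eta\lambda)\|V_t\|^2+18\eta q .$$

Thus $\|V_t\|^2\le18q\tau$, and every residual is at most $1+3\sqrt q+B\sqrt{18q\tau}\le G$. ∎

## Appendix B: Proofs for Section 5

**Proof of Theorem 2.** (a) Lemma 3 and (6) use only (E1)–(E4), which hold for arbitrary data. They give $\|\Delta_t\|\prec1$ and, for an unchanged example,

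$$d_j=\mu_jg_o(x_j)g_o(x_j)^\top\Delta_t+O_\prec(m^{-1/4}).$$

Step 3 of Lemma 4 now applies with $U=0$, $\Psi_t=0$ and $\chi=2BGk/n+O_\prec(m^{-1/4})$. It gives $\|\Delta_t\|\le\tau\chi$.

(b) Choose $\phi\in(0,\pi/4)$ with $\tan\phi=\eta c_m$. Let $S$ contain $n/2$ copies of $(1,0)$ with label $+1$ and $n/2$ copies of $-(\cos\phi,\sin\phi)$ with label $-1$. In $S'$, replace one copy of $(1,0)$ by $(1,1)/\sqrt2$ with label $+1$.

Each neuron moves by at most $\eta c_m$ per step, and by at most $c_m$ in total. So each prediction changes by at most 2. Since $\mathbb Ef(x;\theta_0)^2=1$, with probability at least $13/16$ we have $|f|\le6$ at all three inputs throughout both runs. On this event, a neuron $w=(w_1,w_2)$ with output weight $+1$ follows

$$w\leftarrow w+\frac{\eta c_m}n\sum_j\pi_j\,y_jx_j\,\mathbb I\{\langle w,x_j\rangle>0\},\qquad\pi_0\le\pi_j\le1,$$

where $\pi_0=1/(1+e^6)$. In particular, $w_1$ never decreases.

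Consider such neurons that start with $w_1\in[-\pi_0c_m/16,0]$ and $w_2\in[2,3]$. Their number is binomial with mean $\Theta(\sqrt m)$. For large $m$, it is at least half its mean with probability at least $3/4$. For large $m$ they also keep $w_2\in[1,4]$ and $|w_1|\le1/2$ throughout training.

On $S$, no input activates such a neuron while $-w_2\eta c_m\le w_1\le0$. This interval is at least as long as one step, so the neuron cannot cross it. Hence $w_1\le0$ at time $T$.

On $S'$, the new input always activates the neuron and increases $w_1$ by at least $\eta c_m\pi_0/(2n)$ per step. So the neuron spends at most $8n/\pi_0+1\le T/2$ steps with $w_1\in[-4\eta c_m,0]$. At every other step one of the two groups of copies is active, and $w_1$ increases by at least $\eta c_m\pi_0/4$. At time $T$,

$$w_1\ge-\frac{\pi_0c_m}{16}+\frac{\pi_0c_m}8=\frac{\pi_0c_m}{16}.$$

With probability at least $9/16$, therefore, $\Omega(\sqrt m)$ neurons differ by $\Omega(m^{-1/2})$ between the runs. This gives $\|\theta_T-\theta_T'\|^2=\Omega(m^{-1/2})$. ∎

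**Proof of Corollary 2.** The Gram matrix of the tagged inputs dominates $\kappa$ times that of the tags. By Gershgorin's theorem, every tagged dataset is $(q,\kappa/2)$-independent. Apply Theorem 1 with $\mathcal X$ consisting of the $n$ tagged inputs, the tagged replacement and the tagged test input. The two values of $\varphi$ differ by at most $3B^2G\tau/n$ with probability at least $1-\delta$, and by at most 1 otherwise. Finally, a randomized algorithm that is $\epsilon$-uniformly stable in expectation has expected generalization gap at most $\epsilon$ in absolute value (Hardt, Recht, and Singer 2016, Theorem 2.2). ∎
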